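# Manifold structure in graphs of bounded average degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a latent position model, the spectral embedding of a graph estimates points on a low-dimensional manifold in a space whose dimension is usually infinite. If the average degree stays bounded, no node can be located, and only finitely many eigenvalues exceed the Kesten–Stigum threshold. This paper shows that the entire model can nevertheless be recovered in polynomial time, along with the dimension and homotopy type of the manifold, once the degree exceeds a constant. The models that can be learnt at some bounded degree are characterised exactly: they are those generated, in a nonlinear sense, by finitely many eigenfunctions.

## 1 Introduction

The kernel of a latent position model [13] typically has infinite rank, so that a faithful spectral embedding needs infinitely many coordinates. Rubin-Delanchy [21] showed that the embedded positions still occupy a set of low Hausdorff dimension, and argued that inference should be governed by this intrinsic dimension. The present paper establishes a strong form of that thesis. In graphs of bounded average degree, structure of this kind decides whether the model can be learnt at all.

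Existing theory for recovering the manifold first estimates where each node lies. Uniform error bounds for spectral embedding need degrees of at least logarithmic order, in finite rank [22] and in infinite rank [24]. General kernels can be estimated consistently if the degree diverges [8]. At bounded degree, a positive fraction of the nodes are isolated, and the graph is locally a tree. Spectral methods then detect an eigenvalue when it exceeds the Kesten–Stigum threshold [7, 17, 23], which only finitely many do. Below that threshold, a two-community block model can be contiguous to an Erdős–Rényi graph [18].

Two earlier results on estimation in this regime are closest to those given here. Bickel, Chen and Levina [5] showed that counts of trees identify a kernel whose eigenvalues are simple and whose eigenfunctions all have non-zero mean. This excludes, for instance, every rotation-invariant model on a sphere other than the constant. Abbe, Li and Sly [1] showed how to estimate the projection of a kernel onto its eigenfunctions above the Kesten–Stigum threshold. For a kernel of infinite rank, this leaves a non-vanishing error at every fixed degree.

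Manifold structure removes that error. On an embedded compact manifold, finitely many coordinates determine the position, so the remaining coordinates are nonlinear functions of these. Averages of such functions can be estimated from a very noisy embedding, even though their values at individual nodes cannot. The result is a polynomial-time estimator of the whole kernel, including its infinitely many eigenvalues below the threshold.

The main theorem adds a converse, valid for every bounded kernel and without computational restrictions. Start from finitely many eigenfunctions, and repeatedly take products and apply the kernel's integral operator. If this produces the whole model, the model is learnable at bounded degree. If no finite set of eigenfunctions suffices then, at every fixed degree, the graph is arbitrarily close in total variation to one from a strictly simpler model, uniformly in the number of nodes.

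Several ingredients are borrowed. The matrix of self-avoiding walks, and its analysis by the trace method, are due to Massoulié [17]. Estimating moments by eigenvector-weighted star counts is the approach of [1], extended here to trees. Invariant σ-fields were related to tree densities by Grebík and Rocha [12], and the question of when two kernels give equivalent sparse graphs goes back to Bollobás and Riordan [6]. The distinction between the span of a few functions and the algebra they generate has recently been exploited for dynamical systems [16].

Section 2 defines learnability and gives an example. Section 3 states the main theorem and relates it to manifold structure. Section 4 presents the estimator and the indistinguishability bound. Section 5 treats dimension, topology and a sharp threshold. Proofs are in the Supplementary Material.

## 2 Definitions and examples

**Definition 1** (Latent position model at degree $\Delta$). A *model* consists of a probability measure $\mu$ on a standard Borel space $\mathcal Z$ and a measurable symmetric kernel $f:\mathcal Z^2\to[0,1]$. It is denoted simply by $f$. For fixed $\Delta>0$ and $n\ge\Delta$, let $\mathbb P_{n,f}$ be the law of the graph with adjacency matrix
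$$\mathbf A_{ij}\mid Z_1,\dots,Z_n\overset{ind}{\sim}\text{Bernoulli}\{\Delta f(Z_i,Z_j)/n\},\qquad i<j,$$
where $Z_1,Z_2,\dots$ are independent with law $\mu$.

The space, measure and kernel are all unknown. The constant $\Delta$ is treated as known, which amounts to knowing an upper bound on the edge probabilities. Models are compared by
$$\delta_2(f,f')^2=\inf\mathbb E\{f(Z_1,Z_2)-f'(Z_1',Z_2')\}^2,$$
where $(Z_1,Z_1')$ and $(Z_2,Z_2')$ are independent draws from a coupling of the two latent distributions, and the infimum is over couplings.

Let $T\varphi(x)=\int f(x,y)\varphi(y)\,\mu(dy)$, with eigenvalues $\lambda_1\ge|\lambda_2|\ge\dots$ and orthonormal eigenfunctions $u_j$. The version $u_j=Tu_j/\lambda_j$ is used, which is bounded and defined everywhere. If the rank is finite, both sequences are padded with zeros. Call $\lambda_j$ *visible* if it satisfies the Kesten–Stigum condition
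$$\Delta\lambda_j^2>\lambda_1,$$
and let $r<\infty$ be the number of visible eigenvalues, counted with multiplicity.

By [18], no estimator is consistent for all models at a fixed degree. On the other hand, any single model is estimated consistently by guessing it. The following definition excludes guessing, by requiring that an estimator never report more structure than is present.

**Definition 2** (Learnability). An estimator $\hat f$ is *conservative* at degree $\Delta$ if $\|\hat f\|_2\le\|f'\|_2+o_{\mathbb P}(1)$ under every model $f'$. A model $f$ is *learnable at degree $\Delta$* if some conservative estimator satisfies $\delta_2(\hat f,f)\to0$ in probability under $f$. The *critical degree* $\Delta^*(f)\in[0,\infty]$ is the infimum of such $\Delta$.

Since edges can be deleted at random, $f$ is learnable at every degree above $\Delta^*(f)$.

For an example, place the nodes uniformly on the sphere in $\mathbb R^3$ and let $f(x,y)=\mathbf 1\{x^\top y\ge0\}$. The average degree is $\Delta/2$. The non-zero eigenvalues are $1/2,\ 1/4,\ -1/16,\ 1/32,\dots$, with multiplicities $1,3,7,11,\dots$. They become visible at average degrees $1,4,64,256,\dots$. At average degree 5, projecting onto the visible eigenfunctions leaves an $L^2$ error of $1/4$. The error of the estimator in Section 4 tends to zero.

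## 3 Finitely generated latent position models

All σ-fields on $\mathcal Z$ are completed with respect to $\mu$. A σ-field $\mathcal G$ is *invariant* if $T$ maps $L^2(\mathcal G)$ into itself. The associated *quotient* of the model is the conditional expectation
$$f_{\mathcal G}=\mathbb E(f\mid\mathcal G\otimes\mathcal G).$$
For $k\ge0$, let $\mathcal G_k$ be the smallest invariant σ-field for which $u_1,\dots,u_k$ are measurable, and write $f_k=f_{\mathcal G_k}$. Thus $L^2(\mathcal G_k)$ is the closed span of the functions obtained from $1,u_1,\dots,u_k$ by repeated multiplication and application of $T$.

The rank-$k$ truncation of $f$ is $\mathcal G_k\otimes\mathcal G_k$-measurable, so
$$\|f-f_k\|_2^2\le\sum_{j>k}\lambda_j^2.\tag{1}$$
The left side can vanish when the rank is infinite.

**Definition 3.** A model is *finitely generated* if $f=f_k$ almost everywhere for some finite $k$.

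**Theorem 4.** *For every model $f$:*

1. *$\Delta^*(f)<\infty$ if and only if $f$ is finitely generated.*
2. *$\Delta^*(f)=0$ if and only if $f=f_0$.*

*A single polynomial-time conservative estimator is consistent whenever $f=f_0$, or $f=f_k$ and $\Delta\lambda_k^2>\lambda_1$.*

The following assumption says that the kernel embeds a manifold. Related conditions are used in [25].

**Assumption 1.** The space $\mathcal Z$ is a compact smooth manifold without boundary, of dimension $d\ge1$, and $\mu$ has a continuous positive density. The kernel is $C^2$, and the map $z\mapsto f(z,\cdot)$ is injective with injective derivative.

**Proposition 5.** *A model is finitely generated, and hence learnable in polynomial time at some bounded degree, in each of the following cases:*

1. *Assumption 1 holds.*
2. *$\mathcal Z$ is a compact subset of Euclidean space, $\mu$ is arbitrary, and $f$ is real-analytic on a neighbourhood of $\mathcal Z^2$.*

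**Example 1** (Parametric kernels). The second case covers the Gaussian radial basis kernel, the sociability kernel $1-e^{-2xy}$, and the logistic and probit bilinear kernels listed in [21]. Any compactly supported latent distribution is allowed.

**Example 2** (Low Hausdorff dimension is not enough). Let $\mu$ be uniform on $[0,1]$. Let $\psi_j$ be smooth, with mean zero and unit norm, and supported in $(2^{-j},2^{1-j})$. Set
$$f(x,y)=\tfrac12+\sum_{j\ge1}a_j\psi_j(x)\psi_j(y),$$
where $a_j>0$ decreases so quickly that $f$ is $C^\infty$ with values in $[1/4,3/4]$. The embedded positions form infinitely many segments through one point, a set of Hausdorff dimension one.

Any function of $\psi_1,\dots,\psi_k$ is constant on the support of each later $\psi_j$, and so is orthogonal to it. Hence $\sigma(\psi_1,\dots,\psi_k)$ is invariant, and $\psi_{k+1}$ is not measurable with respect to it. The model is not finitely generated, and cannot be learnt at any bounded degree.

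## 4 Consistency at bounded degree

Set
$$\ell=\lceil(\log n)^{2/3}\rceil,\qquad q=\lceil(\log n)^{1/2}\rceil,\qquad M=\lceil\log\log n\rceil.$$
Let $V_1$ be the last $m=\lceil n/\log n\rceil$ nodes, and $V_0$ the rest. The estimator has three steps.

**Embedding.** Let $\mathbf B_\ell$ count the self-avoiding walks of length $\ell$ between pairs of nodes in the subgraph on $V_0$. Take orthonormal eigenvectors for its $M$ largest eigenvalues by magnitude, in that order. Multiply them by $\sqrt n$, and set to zero all entries larger than $\log n$ in magnitude. Call the results $\xi^1,\dots,\xi^M$. They define unobserved functions
$$h_a(z)=\frac1n\sum_{i\in V_0}f(z,Z_i)\,\xi_i^a,\qquad |h_a|\le1.$$
For a node of $V_1$ at position $z$, the sum of $\xi^a$ over its neighbours in $V_0$ has mean $\Delta h_a(z)$. Products over distinct neighbours similarly estimate products of the $h_a(z)$, which motivates the next step.

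**Counting trees.** A *marked tree* $\tau$ is a finite rooted tree in which some non-root leaves carry a positive integer mark. Give each unmarked vertex $i$ a variable $z_i$. Multiply together $f(z_i,z_j)$ for each edge between unmarked vertices, and $h_a(z_i)$ for each leaf with mark $a$ and parent $i$. Integrating out all variables except that of the root gives a function $g_\tau:\mathcal Z\to[-1,1]$.

Joining two trees at their roots multiplies their functions, and attaching a new root applies $T$. If $\tau$ has $v$ unmarked and $v'$ marked vertices, estimate $t(\tau)=\int g_\tau\,d\mu$ by
$$\hat t(\tau)=\frac{(n/\Delta)^{v+v'-1}}{m(m-1)\cdots(m-v+1)\,n^{v'}}\sum_\iota\ \prod_{\text{edges }ij}\mathbf A_{\iota(i)\iota(j)}\prod_{i\text{ marked}}\xi^{\,\text{mark}(i)}_{\iota(i)}.\tag{2}$$
The sum is over injections $\iota$ that send unmarked vertices into $V_1$ and marked vertices into $V_0$.

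**Reconstruction.** Fix a list $\tau_1,\tau_2,\dots$ of all marked trees, with repeats allowed, in which $\tau_a$ has at most $a$ vertices and marks at most $a$. Write $g_a=g_{\tau_a}$ and $g=(g_1,\dots,g_M)$. Define the $M\times M$ matrices
$$\mathbf S_{ab}=\langle g_a,g_b\rangle,\qquad\mathbf R_{ab}=\langle g_a,Tg_b\rangle,\qquad\mathbf C=(\mathbf S+\mathbf I/M)^{-1}\mathbf R\,(\mathbf S+\mathbf I/M)^{-1}.$$
On the grid of points $y=(2k_a/q-1)_{a\le M}$, with $k_a\in\{0,\dots,q\}$, define the Bernstein weights
$$p(y)=\int\prod_{a\le M}\binom q{k_a}\Big(\frac{1+g_a}2\Big)^{k_a}\Big(\frac{1-g_a}2\Big)^{q-k_a}d\mu.$$
The entries of $\mathbf S$, $\mathbf R$ and $p$ are linear combinations of values $t(\tau)$. Substituting (2) gives $\hat{\mathbf C}$ and $\hat p$.

The estimated model has latent distribution proportional to the positive part of $\hat p$. Its kernel $\hat f(y,y')$ is $y^\top\hat{\mathbf C}y'$, clipped to $[0,1]$. If a step is undefined, or some degree exceeds $\log n$, the zero kernel is returned. All walks and trees can therefore be enumerated in time $n^{1+o(1)}$, and the only other substantial cost is one eigendecomposition.

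**Theorem 6.** *The estimator is conservative. For every model and every $\Delta>0$,*
$$\delta_2(\hat f,f)\le\|f-f_r\|_2+o_{\mathbb P}(1),$$
*where $r$ is the number of visible eigenvalues.*

No smoothness, degree regularity or simplicity of eigenvalues is assumed. By (1), the bound is never worse than the error of the projection targeted in [1].

The negative half of Theorem 4 rests on an inequality whose right side does not depend on $n$.

**Theorem 7.** *For every model, every invariant σ-field $\mathcal G$ and every $n\ge\Delta$,*
$$d_{\mathrm{TV}}(\mathbb P_{n,f},\mathbb P_{n,f_{\mathcal G}})\le2\Delta e^{1+4\Delta+16\Delta^2}\,\|f-f_{\mathcal G}\|_1.$$

Closeness of the kernels alone would not give such a bound: any two distinct constant kernels are distinguished by counting edges.

## 5 Applications

### 5.1 Dimension and topology

It was proposed in [21] that the latent dimension could be inferred from the manifold, and the use of its topology was left open. Neither is continuous in $\delta_2$, but both can be read from the weights $\hat p$. Let
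$$\hat{\mathcal M}=\{y:\hat p(y)\ge\exp(-q^{1/4})\},\qquad\epsilon=q^{-1/4},$$
and let $N$ be the size of any maximal $\epsilon$-separated subset of $\hat{\mathcal M}$.

**Theorem 8.** *Suppose that Assumption 1 holds and that $f=f_r$, which is true for all sufficiently large constants $\Delta$. With probability tending to one:*

1. *The integer nearest to $\log N/\log(1/\epsilon)$ is $d$.*
2. *The union of the balls of radius $\epsilon$ centred at the points of $\hat{\mathcal M}$ is homotopy equivalent to $\mathcal Z$.*

The procedure needs no prior bound on the dimension, curvature or density.

### 5.2 Geometric graphs and a sharp threshold

Let $\mu$ be uniform on a unit sphere, and let $f(x,y)$ be any measurable function of $x^\top y$. The coordinate functions are eigenfunctions, and they generate the Borel σ-field. Their eigenvalue, divided by $\lambda_1$, is the mean cosine of the angle between adjacent nodes. Theorem 6 therefore recovers the entire model as soon as
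$$(\text{average degree})\times(\text{mean cosine along an edge})^2>1.$$
On the circle, this condition can be shown to be optimal over all estimators.

**Theorem 9.** *There is a universal $\eta>0$ with the following property. Let $\mu$ be uniform on the circle, and consider a model*
$$f(x,y)=a_0+2\sum_{k\ge1}a_k\cos k(x-y),\qquad a_k\ge0,\quad a_1>0,\quad\sum_{k\ge2}a_k\le\eta a_1.$$
*Then $\Delta^*(f)=a_0/a_1^2$. For $\Delta<\Delta^*(f)$, the graph is contiguous to the Erdős–Rényi graph of the same average degree.*

This includes the Gaussian kernel on the unit circle in the plane, when its bandwidth is large enough. Below the critical degree, no test detects any geometry with vanishing error. Above it, the whole kernel, the dimension and the homotopy type are all recovered.

## 6 Conclusion

At bounded degree, a latent position model can be learnt exactly when it is finitely generated. This property is weaker than finite rank. It follows from manifold structure, though not from low Hausdorff dimension alone.

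Two matters are left unresolved. The critical degree is classified as zero, finite and positive, or infinite for every model, but in the middle case its value is determined only in Theorem 9. Also, the tuning sequences grow far too slowly for practical use, and no rate of convergence is claimed.

## References

1. E. Abbe, S. Li and A. Sly. Learning sparse graphons and the generalized Kesten–Stigum threshold. *Ann. Statist.*, 2023.
2. J. Banks, C. Moore, J. Neeman and P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. *COLT*, 2016.
3. J. Bates. The embedding dimension of Laplacian eigenfunction maps. *Appl. Comput. Harmon. Anal.*, 2014.
4. R. Bhatia. *Matrix Analysis*. Springer, 1997.
5. P. Bickel, A. Chen and E. Levina. The method of moments and degree distributions for network models. *Ann. Statist.*, 2011.
6. B. Bollobás and O. Riordan. Sparse graphs: metrics and random models. *Random Structures Algorithms*, 2011.
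7. C. Bordenave, M. Lelarge and L. Massoulié. Nonbacktracking spectrum of random graphs. *Ann. Probab.*, 2018.
8. C. Borgs, J. Chayes, H. Cohn and S. Ganguly. Consistent nonparametric estimation for heavy-tailed sparse graphs. *Ann. Statist.*, 2021.
9. F. Chazal, D. Cohen-Steiner and A. Lieutier. A sampling theory for compact sets in Euclidean space. *Discrete Comput. Geom.*, 2009.
10. E. Chirka. *Complex Analytic Sets*. Kluwer, 1989.
11. H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 1959.
12. J. Grebík and I. Rocha. Fractional isomorphism of graphons. *Combinatorica*, 2022.
13. P. Hoff, A. Raftery and M. Handcock. Latent space approaches to social network analysis. *J. Amer. Statist. Assoc.*, 2002.
14. M. Hirsch. *Differential Topology*. Springer, 1976.
15. V. Koltchinskii and E. Giné. Random matrix approximation of spectra of integral operators. *Bernoulli*, 2000.
16. M. Kozdoba and S. Mannor. Score the algebra, not the span. arXiv:2608.18918, 2026.
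17. L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.
18. E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields*, 2015.
19. P. Niyogi, S. Smale and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.*, 2008.
20. A. Perry, A. Wein, A. Bandeira and A. Moitra. Optimality and sub-optimality of PCA for spiked random matrices and synchronization. arXiv:1609.05573, 2016.
21. P. Rubin-Delanchy. Manifold structure in graph embeddings. *NeurIPS*, 2020.
22. P. Rubin-Delanchy, J. Cape, M. Tang and C. Priebe. A statistical interpretation of spectral embedding: the generalised random dot product graph. *J. R. Stat. Soc. B*, 2022.
23. L. Stephan and L. Massoulié. Non-backtracking spectra of weighted inhomogeneous random graphs. *Math. Stat. Learn.*, 2022.
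24. M. Tang and J. Cape. Eigenvector fluctuations and limit results for random graphs with infinite rank kernels. arXiv:2501.15725, 2025.
25. N. Whiteley, A. Gray and P. Rubin-Delanchy. Matrix factorisation and the interpretation of geodesic distance. *NeurIPS*, 2021.

## Supplementary material

Constants may depend on $\Delta$ and on the model. "With high probability" means with probability tending to one. Put $L=qM^2$, and note that $(\log n)^{O(\ell+L)}=n^{o(1)}$. The maximum degree exceeds $\log n$ with probability at most $n(e\Delta/\log n)^{\log n}\to0$.

### Proof of Theorem 4

If $f=f_0$, or if $f=f_k$ and $\lambda_k$ is visible, then $f=f_r$. Theorem 6 gives all the positive statements. (If $f=f_k\ne f_0$ with $k$ minimal, then $\lambda_k\neq0$, so $\lambda_k$ is visible for large $\Delta$.)

Conversely, suppose that $f$ is learnable at degree $\Delta$ and that $f_k\ne f$. Choose $s$ with $\|f_k\|_2<s<\|f\|_2$. For a conservative estimator that is consistent under $f$, the event $\{\|\hat f\|_2>s\}$ has probability tending to one under $f$ and to zero under $f_k$. Theorem 7 then forces
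$$2\Delta e^{1+4\Delta+16\Delta^2}\|f-f_k\|_1\ge1.$$
If $f$ is not finitely generated, this contradicts (1) for large $k$. If $f\ne f_0$, the case $k=0$ bounds $\Delta$ away from zero. ∎

### Proof of Proposition 5

Under Assumption 1, the following holds, by a familiar compactness argument (compare [3]):

$(\ast)$ *If $\varphi_1,\varphi_2,\dots$ have dense span in $L^2(\mu)$, then $(T\varphi_1,\dots,T\varphi_k)$ is an embedding for some $k$.*

Indeed, for $x\ne y$ and any unit tangent vector $v$ at $x$, the functions $f(x,\cdot)-f(y,\cdot)$ and $\partial_vf(x,\cdot)$ are non-zero in $L^2(\mu)$. So some $T\varphi_j$ separates $x$ from $y$, and some has $\partial_vT\varphi_j\ne0$. By compactness of the unit tangent bundle, finitely many of these functions give an immersion. An immersion separates all distinct pairs in a neighbourhood of the diagonal. The remaining pairs form a compact set, and are separated by finitely many more.

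Apply $(\ast)$ to a complete eigenbasis of $T$. It shows that $(u_1,\dots,u_k)$ is a homeomorphism onto its image for some $k$. These functions generate the Borel σ-field, so $f=f_k$.

In the analytic case, $f$ extends holomorphically to $U\times U$ for a complex neighbourhood $U$ of $\mathcal Z$. Each $u_j$ then extends to $U$. The sets
$$\{(x,y)\in U^2:u_j(x)=u_j(y)\text{ for all }j\le k\}$$
form a decreasing sequence of complex analytic sets, and such a sequence is eventually constant on every compact subset [10]. Hence, for some $k$, every $u_j$ is constant on the fibres of $(u_1,\dots,u_k)$ in $\mathcal Z$. By compactness, it is a continuous function of $(u_1,\dots,u_k)$. Thus $f=\sum_j\lambda_ju_j\otimes u_j$ is $\mathcal G_k\otimes\mathcal G_k$-measurable. ∎

### Three lemmas for Theorem 6

**Lemma 10.** *Consider the condition*
$$\sum_{a\le r}\langle h_a,u\rangle^2\ge c\quad\text{for every unit eigenfunction }u\text{ with a visible eigenvalue}.\tag{3}$$
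*Then $\lim_{c\downarrow0}\liminf_n\mathbb P\{(3)\text{ holds}\}=1$.*

*Proof.* Assume $r\ge1$, so that $\Delta\ge\Delta\lambda_1>1$. Condition on the latent sequence, and index all matrices by $V_0$. Let $\mathbf P=\mathbb E\mathbf A$, with eigenvalues $\theta_j$ ordered by magnitude and orthonormal eigenvectors $v_j$. For a function $u$, write $\mathbf u=(u(Z_i)/\sqrt n)_{i\in V_0}$.

The following facts hold almost surely (compare [15]). By the strong laws for sums and U-statistics, the vectors $\mathbf u_j$ with $\lambda_j\ne0$ are asymptotically orthonormal, and for each $J$,
$$\Big\|\mathbf P-\Delta\sum_{j\le J}\lambda_j\mathbf u_j\mathbf u_j^\top\Big\|_F^2\to\Delta^2\sum_{j>J}\lambda_j^2.$$
Apply the Weyl and Davis–Kahan inequalities [4], using $|\lambda_r|>|\lambda_{r+1}|$, and let $J\to\infty$. This gives $|\theta_j|\to\Delta|\lambda_j|$ for each $j$, and
$$\operatorname{dist}\big(\mathbf u_j,\operatorname{span}(v_1,\dots,v_r)\big)\to0\qquad(j\le r).\tag{4}$$

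Fix $\beta,\beta'$ with $\sqrt{\Delta\lambda_1}<\beta<\beta'<\Delta|\lambda_r|$. Then $\beta>1$, and for large $n$,
$$\|\mathbf P\|\le\beta^2,\qquad|\theta_{r+1}|\le\beta,\qquad|\theta_r|\ge\beta'.$$
The rows of $\mathbf P$ have Euclidean norm at most $\Delta/\sqrt n$. By Cauchy–Schwarz,
$$\text{every row sum of }\mathbf P^s\text{ is at most }\Delta\beta^{2s}\qquad(s\ge0).\tag{5}$$

Let $(\mathbf B_s)_{ij}$ be the sum, over self-avoiding walks of length $s$ from $i$ to $j$ in the complete graph on $V_0$, of the product of the entries of $\mathbf A$ along the walk. Define $\mathbf N_s$ in the same way from $\mathbf A-\mathbf P$, with $\mathbf B_0=\mathbf N_0=\mathbf I$.

For $s\ge1$, the matrix $\mathbf N_s$ is symmetric with zero diagonal. Distinct paths have distinct edge sets, so its entries above the diagonal are centred and uncorrelated. Their variances are at most $(\mathbf P^s)_{ij}\le\Delta^s/n$. For deterministic unit vectors $a,b$, it follows that
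$$\mathbb E(a^\top\mathbf N_sb)^2\le2\Delta^s/n,\qquad\mathbb E\|\mathbf N_sa\|^2\le\Delta\beta^{2s}.\tag{6}$$

*Step 1: with high probability, $\|\mathbf N_s\|\le e^{o(\ell)}\beta^s$ for all $s\le\ell$.*

Expand $\mathbb E\operatorname{tr}\mathbf N_s^{2\ell}$ over closed walks made of $2\ell$ self-avoiding segments. A walk contributes only if it uses each of its edges at least twice. It then has at most $\ell s$ distinct edges, and contributes at most the product of the entries of $\mathbf P$ over these edges. The edges by which vertices are first reached form a spanning tree. Let $x$ be the number of other edges.

First count the walks up to relabelling, numbering the vertices in order of appearance. A segment uses each non-tree edge at most once, so it splits into at most $x+1$ possibly empty runs of tree edges. By self-avoidance, a run follows the unique path to some vertex in the tree discovered so far, and then uses only new edges. It can be encoded by three symbols:

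- that vertex;
- the number of new edges;
- the endpoint of the next non-tree step, or a symbol marking the end of the segment.

Each symbol has at most $\ell^2+2$ values. There are therefore at most $(\ell^2+2)^{6\ell(x+1)}$ patterns.

Next sum over the labellings of one pattern. Bound each non-tree edge by $\Delta/n$. A leaf of the tree is an endpoint of a segment or of a non-tree edge, so there are at most $2\ell+2x$ leaves. The tree can thus be reduced to one vertex by removing at most $2\ell+2x$ pendant paths. Summing out these paths in turn, using (5), bounds the total by $n(\Delta/n)^x\Delta^{2\ell+2x}\beta^{2\ell s}$.

Since $(\ell^2+2)^{6\ell}=n^{o(1)}$, the sum over $x$ is geometric with vanishing ratio. For large $n$,
$$\mathbb E\operatorname{tr}\mathbf N_s^{2\ell}\le2n\{\Delta(\ell^2+2)^3\beta^s\}^{2\ell}.$$
By Markov's inequality, $\|\mathbf N_s\|\le n^{1/\ell}\Delta(\ell^2+2)^3\beta^s$ for all $s\le\ell$, except with probability $2\ell/n$. The prefactor is $e^{o(\ell)}$.

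*Step 2: an expansion of $\mathbf B_\ell$.*

Telescoping the product along each walk gives
$$\mathbf B_s=\mathbf N_s+\sum_{t=0}^{s-1}\mathbf N_t\mathbf P\mathbf B_{s-1-t}-\mathbf F_s,\tag{7}$$
where $\mathbf F_s$ collects the terms in which the walks on either side of $\mathbf P$ share a vertex.

With high probability, $\mathbf A$ and $\mathbf A-\mathbf P$ have absolute row sums at most $\kappa=\log n+\Delta$. Then $\mathbf B_s$ and $\mathbf N_s$ have norms at most $\kappa^\ell=n^{o(1)}$. To bound an absolute row sum of $\mathbf F_s$, sum over $t$, over the first walk, over the positions of a shared vertex in the two walks, and over the second walk through that vertex. This gives at most $\ell^3\kappa^\ell\Delta/n$. The same bound holds for columns, so $\|\mathbf F_s\|\le n^{-1+o(1)}$.

By (6), $\mathbb E\|\mathbf P\mathbf N_t\mathbf P\|_F^2\le2\Delta^{t+4}/n$ for $t\ge1$. So, with high probability, $\|\mathbf P\mathbf N_t\mathbf P\|\le n^{-1/3}$ for $1\le t\le\ell$. Multiplying (7) on the left by $\mathbf P$ now gives
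$$\mathbf P\mathbf B_s=\mathbf P\mathbf N_s+\mathbf P(\mathbf P\mathbf B_{s-1})+O(n^{-1/3+o(1)})$$
in operator norm. Iterating this relation, and substituting in (7), yields
$$\mathbf B_\ell=\mathbf N_\ell+\sum_{s+t<\ell}\mathbf N_s\mathbf P^{\ell-s-t}\mathbf N_t+o(1).\tag{8}$$

*Step 3: the leading eigenspace.*

For $j\le r$, put $\chi_j=\sum_{s<\ell}\theta_j^{-s}\mathbf N_sv_j$. Insert the spectral decomposition of $\mathbf P$ in (8). By Step 1, the term $\mathbf N_\ell$ and the eigenvalues after the $r$th together contribute at most $e^{o(\ell)}\beta^\ell$ in norm. For $j\le r$, extend the sum to all $s,t<\ell$. Each added term has $s+t\ge\ell$, and so has norm at most $e^{o(\ell)}|\theta_j|^{\ell-s-t}\beta^{s+t}\le e^{o(\ell)}\beta^\ell$. Hence
$$\mathbf B_\ell=\sum_{j\le r}\theta_j^\ell\chi_j\chi_j^\top+O(e^{o(\ell)}\beta^\ell).\tag{9}$$

Let $\mathbf X$ and $\mathbf V$ have columns $\chi_j$ and $v_j$, for $j\le r$. By (6) and $\beta<\beta'$,
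$$\mathbf V^\top\mathbf X=\mathbf I+o_{\mathbb P}(1),\qquad\|\mathbf X\|=O_{\mathbb P}(1).$$
The least singular value of $\mathbf X$ is thus at least $1-o_{\mathbb P}(1)$. So the main term of (9) has $r$ non-zero eigenvalues, all of magnitude at least $(1-o_{\mathbb P}(1))\beta'^{\ell}$, which dominates the error. By Davis–Kahan, the projection $\mathbf Q$ onto the leading $r$ eigenvectors of $\mathbf B_\ell$ is within $o_{\mathbb P}(1)$ of the projection onto the range of $\mathbf X$. Uniformly over unit $w\in\mathbb R^r$,
$$\|\mathbf Q\mathbf Vw\|\ge\frac{\|\mathbf X^\top\mathbf Vw\|}{\|\mathbf X\|}-o_{\mathbb P}(1)\ge\frac1{\|\mathbf X\|}-o_{\mathbb P}(1).$$

Finally, if $Tu=\lambda u$, then $\langle h_a,u\rangle=\lambda\,\mathbf u^\top\xi^a/\sqrt n$. Truncating $\xi^a$ changes $h_a$ by at most $1/\log n$ uniformly. By (4), the left side of (3) is therefore at least $\lambda_r^2/\|\mathbf X\|^2-o_{\mathbb P}(1)$, uniformly in $u$. ∎

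**Lemma 11.** *With high probability, every entry of $\hat{\mathbf S}$, $\hat{\mathbf R}$ and $\hat p$ is within $n^{-1/3}$ of its target.*

*Proof.* Condition on the latent positions and edges within $V_0$, which fixes the vectors $\xi^a$. Every tree involved has at most $L$ vertices.

If marked leaves were allowed to coincide in the expression for $\mathbb E\hat t(\tau)$, that expression would equal $t(\tau)$. The bias is therefore at most $L^2(\log n)^L/n$.

Every edge in (2) has an endpoint in $V_1$. Two summands are thus independent unless their images share a node of $V_1$. In that case, the union of the images is a connected graph on some number $k\le2L$ of nodes, with at least $k-1$ edges. The covariance is then at most $2(\log n)^{2L}(\Delta/n)^{k-1}$ in magnitude, and there are at most $n^kk^{2L}$ such pairs. The sum in (2) therefore has variance at most $n^{1+o(1)}$. Its prefactor is $n^{-1+o(1)}$, so
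$$\mathbb E\{\hat t(\tau)-t(\tau)\}^2\le n^{-1+o(1)},$$
uniformly over these trees.

There are $n^{o(1)}$ entries to estimate. Each is a combination of tree densities whose absolute coefficients sum to at most $2^{qM}=n^{o(1)}$. Markov's inequality and a union bound finish the proof. ∎

**Lemma 12.** *Almost every latent sequence has the following property. Fix $c>0$. Along any subsequence of $n$, choose any vectors $\xi^1,\dots,\xi^M$ with $\|\xi^a\|^2\le n$ for which (3) holds. Then, along a further subsequence, every $g_\tau$ converges in $L^2(\mu)$, and the closed span of the limits contains $L^2(\mathcal G_r)$.*

*Proof.* Let $Q_J$ be the projection onto the orthogonal complement of $u_1,\dots,u_J$. By Cauchy–Schwarz and the strong law,
$$\|Q_Jh_a\|^2\le\frac1n\sum_{i\in V_0}\|Q_Jf(\cdot,Z_i)\|^2\to\sum_{j>J}\lambda_j^2.$$
For each $a$, the sequence $h_a$ is therefore relatively compact in $L^2(\mu)$. Pass to a diagonal subsequence along which every $h_a$ converges. All functions involved are bounded by one, so every $g_\tau$ converges as well.

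The span of the limits is an algebra of bounded functions containing the constants. Its closure is thus $L^2(\mathcal G)$ for some σ-field $\mathcal G$. The span is stable under $T$, so $\mathcal G$ is invariant. Since $T$ is self-adjoint, $L^2(\mathcal G)$ is also stable under the eigenprojections of $T$.

The limits of $h_1,\dots,h_r$ lie in $L^2(\mathcal G)$ and satisfy (3). Their projections onto any visible eigenspace therefore span it. Hence $u_1,\dots,u_r$ are $\mathcal G$-measurable, and $\mathcal G\supseteq\mathcal G_r$. ∎

### Proof of Theorem 6

Let $f^{(n)}(z,z')=g(z)^\top\mathbf Cg(z')$, and let $\tilde f$ be the estimate before clipping. The first task is to compare these two.

The weights $p$ give the law of a random vector $Y$ defined as follows. Given $Z\sim\mu$, its coordinates are independent, and $Y_a$ is the average of $q$ independent signs with mean $g_a(Z)$. Thus $\mathbb E\|Y-g(Z)\|^2\le M/q$. Also $\|\mathbf C\|\le M^3$, and $Y$ and $g(Z)$ have norms at most $\sqrt M$. Under this coupling, the kernel $y^\top\mathbf Cy'$ with latent law $p$ is within $2M^4/\sqrt q\to0$ of $f^{(n)}$.

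By Lemma 11, with high probability, the error in $\hat{\mathbf C}$ and the total variation error in the latent law are both at most $n^{-1/3+o(1)}$. The kernels are bounded by $O(M^4)$, so
$$\delta_2(\tilde f,f^{(n)})\to0\quad\text{in probability}.\tag{10}$$

Define $\Gamma:\mathbb R^M\to L^2(\mu)$ by $\Gamma b=b^\top g$, and set
$$\Pi=\Gamma(\mathbf S+\mathbf I/M)^{-1}\Gamma^*=I-(I+M\Gamma\Gamma^*)^{-1}.$$
Then $0\preceq\Pi\preceq I$ and $f^{(n)}=(\Pi\otimes\Pi)f$, so $\|f^{(n)}\|_2\le\|f\|_2$. Clipping does not increase the norm. By (10), the estimator is conservative.

The ridge regression identity gives, for any $\varphi\in L^2(\mu)$,
$$\|(I-\Pi)\varphi\|^2\le\langle\varphi,(I-\Pi)\varphi\rangle=\min_b\big\{\|\varphi-b^\top g\|^2+\|b\|^2/M\big\}.$$
Along a subsequence supplied by Lemma 12, this tends to zero for each $\varphi\in L^2(\mathcal G_r)$. To see this, approximate $\varphi$ by a fixed finite combination of the limits, and use its coefficients as $b$. It follows that $(\Pi\otimes\Pi)f_r\to f_r$. Since $I-\Pi\otimes\Pi$ is a contraction,
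$$\|f-f^{(n)}\|_2\le\|f-f_r\|_2+o(1).\tag{11}$$

Every subsequence has such a further subsequence. So, for each $c$, the bound (11) holds uniformly over all choices of vectors allowed in Lemma 12. By Lemma 10, it holds for the actual vectors with $o_{\mathbb P}(1)$ in place of $o(1)$. Combine this with (10), noting that clipping does not increase the distance to $f$. ∎

### Proof of Theorem 7

Up to null sets, $\mathcal G$ is generated by a measurable map $\pi:\mathcal Z\to[0,1]$. Let $w=f-f_{\mathcal G}$, so that $|w|\le1$. Conditional expectation given $\mathcal G$ commutes with $T$, because $L^2(\mathcal G)$ is an invariant subspace of a self-adjoint operator. Therefore
$$\mathbb E\{w(Z_1,Z_2)\mid\pi(Z_1),Z_2\}=0.\tag{12}$$

Given the latent positions, let $\rho_{ij}(a)$ be the probability that $\mathbf A_{ij}=a$ under $f_{\mathcal G}$. It depends on the positions only through $\pi(Z_i)$ and $\pi(Z_j)$. Then
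$$\mathbb P_{n,f}(\mathbf A)=\mathbb E\prod_{i<j}\Big\{\rho_{ij}(\mathbf A_{ij})+(2\mathbf A_{ij}-1)\frac\Delta n\,w(Z_i,Z_j)\Big\}.$$
Expand the product according to the set $H$ of pairs at which the second term is chosen. The empty set gives $\mathbb P_{n,f_{\mathcal G}}(\mathbf A)$. If $H$ has a vertex $i$ of degree one, its term vanishes by (12), on conditioning on $\pi(Z_i)$ and all other positions.

Summing absolute values over $\mathbf A$, and writing $b=2\Delta$, gives
$$2d_{\mathrm{TV}}\le\sum_H(b/n)^{|H|}\ \mathbb E\prod_{ij\in H}|w(Z_i,Z_j)|,\tag{13}$$
where $H$ ranges over non-empty edge sets with no vertex of degree one.

Choose a maximal matching in $H$, with $k\ge1$ edges covering a set $W$ of $2k$ vertices. By independence over the matching edges, the expectation in (13) is at most $\|w\|_1^k$. The other edges of $H$ satisfy three constraints:

- each meets $W$;
- each vertex outside $W$ meets none of them or at least two;
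- in total they have at least $2k$ endpoints in $W$, counted with multiplicity.

To use the last constraint, give each endpoint in $W$ a weight $x=\sqrt{n/k}\ge1$, and divide by $x^{2k}$. For a fixed matching, the sum over the other edges, each weighted by $b/n$, is then at most
$$x^{-2k}\Big(1+\frac{bx^2}n\Big)^{2k^2}\Big\{\Big(1+\frac{bx}n\Big)^{2k}-\frac{2kbx}n\Big\}^n\le(k/n)^k\,e^{2bk}\,e^{4b^2k}.$$
The last step uses $e^y-y\le e^{y^2}$ with $y=2b\sqrt{k/n}$.

There are at most $(n^2/2)^k/k!$ matchings with $k$ edges, and each carries the factor $(b\|w\|_1/n)^k$. Since $k^k/k!\le e^k$, the right side of (13) is at most $\sum_{k\ge1}\gamma^k$, where
$$\gamma=\Delta e^{1+4\Delta+16\Delta^2}\|w\|_1.$$
If $\gamma\le1/2$, then $d_{\mathrm{TV}}\le\gamma$. Otherwise, $d_{\mathrm{TV}}\le1\le2\gamma$. ∎

### Proof of Theorem 8

Fix a Riemannian metric on $\mathcal Z$. Since $f=f_r$, every $u_j$ is $\mathcal G_r$-measurable. By the proof of Proposition 5, $L^2(\mathcal G_r)=L^2(\mu)$.

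*The map $g$ is an embedding.* Along a subsequence supplied by Lemma 12, the limits of the $g_\tau$ have dense span. By $(\ast)$, the images under $T$ of finitely many of these limits form an embedding. The corresponding functions $Tg_\tau$ are coordinates of $g$ for large $n$. They converge in $C^1$, because $T:L^2\to C^1$ is bounded.

Maps that are $C^1$-close to an embedding of a compact manifold have a common positive lower Lipschitz constant; this is the usual argument that embeddings form an open set [14]. Arguing by subsequences as for (11), and using Lemma 10, it follows that with high probability
$$\|g(z)-g(z')\|\ge\operatorname{dist}(z,z')/M\qquad\text{for all }z,z'.\tag{14}$$

Each coordinate of $g$ is a product of at most $M$ factors of the form $h_a$ or $Tg_\tau$. Each factor is bounded by one, and its first two derivatives are bounded in terms of $f$ alone. Thus $\|g\|_{C^2}=O(M^3)$.

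The reach of $\mathcal M=g(\mathcal Z)$ is the infimum, over distinct $y,y'\in\mathcal M$, of
$$\frac{\|y'-y\|^2}{2\operatorname{dist}(y'-y,\operatorname{Tan}_y\mathcal M)}$$
[11, Theorem 4.18]. By (14) and Taylor's theorem, it is at least a constant times $M^{-5}$.

*The sets $\hat{\mathcal M}$ and $\mathcal M$ are close.* Let $Y$ be as in the proof of Theorem 6. Hoeffding's inequality, applied to each coordinate, gives
$$p(y)\le\exp\{-q\operatorname{dist}(y,\mathcal M)^2/2\}.$$
With Lemma 11, this shows that every point of $\hat{\mathcal M}$ is within $q^{-1/3}$ of $\mathcal M$.

Conversely, fix $z$. The event $\operatorname{dist}(Z,z)\le1/q$ has probability at least a constant times $q^{-d}$. Given this event, $\|Y-g(z)\|\le q^{-1/3}$ with probability at least $1/2$ for large $n$, by the Lipschitz bound on $g$ and Chebyshev's inequality. The grid has $(q+1)^M=e^{O(M^2)}$ points. So some $y$ within $q^{-1/3}$ of $g(z)$ has $p(y)\ge e^{-O(M^2)}$. Since $M^2=o(q^{1/4})$, this point belongs to $\hat{\mathcal M}$. The Hausdorff distance between the two sets is therefore at most $q^{-1/3}=o(\epsilon)$.

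*Conclusion.* The distortion of $g$ is polynomial in $M$, so $\log N=d\log(1/\epsilon)+O(\log M)$. As $\log M=o(\log q)$, the first claim follows.

For the second, use the following theorem [19, Proposition 7.1; see also 9]. There is a universal $c_0>0$ such that, if a finite set is within Hausdorff distance $c_0\epsilon$ of a compact submanifold without boundary whose reach is at least $\epsilon/c_0$, then its $\epsilon$-neighbourhood is homotopy equivalent to the submanifold. Both conditions hold for large $n$, since $\epsilon=o(M^{-5})$. ∎

### Proof of Theorem 9

If $\Delta>a_0/a_1^2$, then $\cos x$ and $\sin x$ have a visible eigenvalue. They generate the Borel σ-field, so Theorem 6 applies.

Now let $\alpha=\Delta a_1^2/a_0<1$. It suffices to bound the second moment of the likelihood ratio with respect to the constant kernel $a_0$. This gives contiguity, which excludes learnability because $a_0<\|f\|_2$. The calculation follows the second moment approach of [2, 18], in the sub-Gaussian form of [20].

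Write $f(x,y)-a_0=\langle\phi(x),\phi(y)\rangle$, where $\phi(x)=(\sqrt{2a_k}\cos kx,\sqrt{2a_k}\sin kx)_{k\ge1}$. For independent uniform $Z,Z'$, put $\Xi=\phi(Z)\otimes\phi(Z')/a_1$, and let $\Xi_i$ be independent copies. With $\alpha_n=\alpha/(1-\Delta a_0/n)$, the second moment is
$$\mathbb E\prod_{i<j}\Big(1+\frac{\alpha_n}n\langle\Xi_i,\Xi_j\rangle\Big)\le\mathbb E\exp\Big(\frac{\alpha_n}{2n}\Big\|\sum_i\Xi_i\Big\|^2\Big),\tag{15}$$
where the inequality uses that the factors are non-negative.

*The vector $\Xi$ is 1-sub-Gaussian.* Split $\Xi=(U,V)$, where $U\in\mathbb R^4$ contains the products of first harmonics. After an orthogonal change of coordinates, $U$ consists of two independent uniform points on the circle of radius $\sqrt2$, at angles $Z\pm Z'$. The vector $V$ is centred and uncorrelated with $U$, and $\|V\|\le\rho:=2\sqrt{2\eta+\eta^2}$.

If $K$ is Poisson with mean $x^2/4$, then
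$$e^{-x^2/4}\,\mathbb Ee^{x\cos Z}=\mathbb E(1/K!)\le1-\tfrac12\mathbb P(K\ge2).$$
With $\omega=\min(\|s\|^2,1)$, it follows that
$$\log\mathbb Ee^{\langle s,U\rangle}\le\|s\|^2/2-c_1\omega^2$$
for a universal $c_1>0$.

Under the law tilted by $e^{\langle s,U\rangle}$, the mean of $V$ has norm at most $c_2\rho\omega$ for a universal $c_2$. For $\|s\|\le1$, this holds because $V$ is orthogonal to the first two terms of the exponential series. For $\|s\|>1$, it is immediate. Hoeffding's lemma under the tilted law now gives
$$\log\mathbb Ee^{\langle s,U\rangle+\langle t,V\rangle}\le\frac{\|s\|^2}2-c_1\omega^2+c_2\rho\omega\|t\|+\frac{\rho^2\|t\|^2}2\le\frac{\|s\|^2+\|t\|^2}2,$$
provided $\eta$ is a sufficiently small universal constant.

*Bounding (15).* By Gaussian integration, a 1-sub-Gaussian vector $X\in\mathbb R^J$ satisfies
$$\mathbb Ee^{a\|X\|^2/2}\le(1-a)^{-J/2}\qquad(0\le a<1).\tag{16}$$
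Choose conjugate exponents $\nu,\nu'>1$ with $\nu\alpha<1$. The coordinates of $\Xi$ are bounded by numbers $b_j$ with $\sum_jb_j^2<\infty$. Choose $J$ so that $B=\sum_{j>J}b_j^2\le1/(2\nu')$.

Apply Hölder's inequality to (15), separating the first $J$ coordinates from the rest. By (16), the first expectation is at most $(1-\nu\alpha_n)^{-J/2}$. For the second, apply Jensen's inequality over the coordinates with weights $b_j^2/B$, and then Hoeffding's lemma and (16) in dimension one. This bounds it by $(1-\nu'\alpha_nB)^{-1/2}$. Both bounds stay finite as $n\to\infty$. ∎
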